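# Quiet planting in random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether low-degree polynomials can distinguish a uniformly random $d$-regular graph from one with a planted partition, coloring or covering map. Bandeira, Banks, Kunisky, Moore and Wein conjectured that the noisy equitable block model is hard to detect whenever its planted eigenvalue lies inside the bulk of the spectrum. Kunisky and Yu made the same conjecture for noisy random lifts of Ramanujan graphs. We prove the low-degree form of both statements at the conjectured threshold, for every fixed $d\ge3$ and for polynomials of degree *linear* in the number of vertices. Both follow from a general theorem: for plantings specified by a distribution of typed stars, the low-degree advantage is bounded below the Kesten–Stigum threshold and diverges above it. As a consequence, we determine for every $d$ the values of $k$ for which such polynomials can refute $k$-colorability, leaving at most one value undecided.

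## 1 Introduction

A planted structure is *quiet* if efficient algorithms cannot tell that it has been planted. Quiet plantings mark the computational limits of community detection. They also limit certification: an algorithm that certifies the absence of a structure in a typical random graph can detect every way of planting it.

For example, consider a random $100$-regular graph. A first-moment calculation shows that its chromatic number is at least $18$ with high probability. Its smallest eigenvalue, however, only rules out colorings with $6$ colors. Can an efficient method rule out $7$? If we plant a coloring in which each vertex sees independent colors on its neighbors, short cycles reveal the planting unless we use at least $11$ colors. It is better to give each vertex nearly the same number of neighbors of each other color. The color classes are then close to eigenvectors, and their eigenvalue can be hidden in the bulk of the spectrum.

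Bandeira et al. (2021) proposed such *equitable* plantings and conjectured that, after a little noise, they are quiet up to the edge $2\sqrt{d-1}$ of the bulk. The standard rigorous evidence for a conjecture of this kind is a lower bound against low-degree polynomials. The usual proofs of such bounds rely on independent edges, which a random regular graph does not have. In this paper, we prove the lower bound directly for uniformly random simple regular graphs. Our results are unconditional statements about polynomials. They do not prove hardness for all efficient algorithms.

**Related work.** The spectral certificates come from Hoffman (1970) and the eigenvalue bound of Friedman (2008). Banks, Kleinberg and Moore (2019) show that the Lovász theta function does essentially no better. Bandeira et al. (2021, Conjecture 2.5) state the equitable block model conjecture. They support it by the stability of belief propagation, by lower bounds in the local statistics hierarchy of Banks, Mohanty and Raghavendra (2021), and by a low-degree bound for a *Gaussian analogue* of the problem. Kunisky and Yu (2024) extend the conjecture to random lifts, again with evidence from local statistics, and derive conditional lower bounds for certification. Nagda, Raghavan and Thakurta (2025) improve some of these by finding better Ramanujan graphs. To our knowledge, no low-degree lower bound was known for either conjecture in the graph model itself.

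The low-degree method is developed by Hopkins and Steurer (2017) and surveyed by Kunisky, Wein and Bandeira (2019). For the ordinary block model against an Erdős–Rényi null, it gives the Kesten–Stigum threshold (Hopkins and Steurer, 2017; Bandeira et al., 2021). That planting misses the spectral bound by a factor of two in the eigenvalue. Our notion of polynomial refutation follows Kothari et al. (2023), who study dense graphs. Carpentier et al. (2025) treat other non-product distributions using almost orthonormal bases.

We use several known tools. Typed configuration models appear in Bordenave and Caputo (2015). Our harmonic decomposition is the analogue for matchings of the one on the slice (Filmus and Mossel, 2019), and underlies the spectral theory of Diaconis and Holmes (2002). Signed mixtures for finite exchangeable sequences are studied by Kerns and Székely (2006). We also use Wick's formula, the Ihara–Bass calculation (Bass, 1992), and the cycle counts of Bollobás (1980).

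**Notation.** We fix $d\ge3$, write $\lambda_*=2\sqrt{d-1}$, and let $n\to\infty$ along a sequence for which $N=dn$ is even. We write $(m)_k=m(m-1)\cdots(m-k+1)$, and recall that $(m)_k\ge(m/e)^k$ for $k\le m$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the degree of the polynomial. We write $\|f\|_Q^2=\mathbb E_Qf^2$.

## 2 Problem setup and summary of results

Let $\mathbb Q$ be the uniform distribution on simple $d$-regular graphs with vertex set $[n]$. A polynomial of a graph is a real polynomial in its edge indicators.

**Definition 1 (advantage and refutation).** For a distribution $\mathbb P$ on these graphs, let
$$\mathrm{Adv}_D(\mathbb P,\mathbb Q)=\sup\{\mathbb E_{\mathbb P}f:\ \deg f\le D,\ \|f\|_{\mathbb Q}\le1\}.$$
Polynomials $f_n$, one for each $n$ with $dn$ even, *refute* a graph property if $f_n\ge1$ on every $d$-regular graph with the property and $\|f_n\|_{\mathbb Q}\to0$.

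If $\mathbb P$ is supported on a property and $\mathrm{Adv}_D(\mathbb P,\mathbb Q)=O(1)$ along some infinite sequence of $n$, then polynomials of degree $D$ cannot refute that property.

Give each vertex $d$ half-edges. A *configuration* $\omega$ is a perfect matching of the $N$ half-edges, and it defines a multigraph $G(\omega)$. Let $\mathcal E$ be the event that $G(\omega)$ is simple. For a distribution $P$ on configurations, we write $\mathbb P$ for the law of $G(\omega)$ given $\mathcal E$. The uniform distribution $Q$ gives $\mathbb Q$. We call $P$ *spread* if
$$P(\alpha\subseteq\omega)\le(C/N)^{|\alpha|}\quad\text{for every partial matching }\alpha,$$
where $|\alpha|$ is the number of edges of $\alpha$.

**Definition 2 (star law).** Let $T$ be a finite set of types with an involution $t\mapsto t^\dagger$. A *star* is a multiset of $d$ types. Given a distribution $\Lambda$ on stars, let $(t_1,\dots,t_d)$ be a uniformly ordered sample from $\Lambda$, and let $\mu$ be the law of $t_1$. We call $\Lambda$ a *star law* if $\mu(t)=\mu(t^\dagger)>0$ for every $t$.

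A *census* $\mathbf n=(n_s)_{s\in\operatorname{supp}\Lambda}$ specifies how many of the $n$ vertices receive each star. We require that the resulting numbers $M_t$ of half-edges of type $t$ satisfy $M_t=M_{t^\dagger}$, with $M_t$ even when $t=t^\dagger$. To sample from $P_{\mathbf n}$:

1. Distribute the stars uniformly among the vertices.
2. Place each star uniformly on the half-edges of its vertex. This gives each half-edge $h$ a type $\tau(h)$.
3. Choose a uniform configuration among those that match each type $t$ with $t^\dagger$.

**Definition 3 (planting).** A *planting of $\Lambda$* is a spread mixture $P$ of the distributions $P_{\mathbf n}$ such that $\Pr(\|\mathbf n/n-\Lambda\|_\infty>\gamma)\le e^{-\Omega(n)}$ for every fixed $\gamma>0$.

The basic example is $P_{n\Lambda}$, where $\Lambda$ is rational and $n$ is a multiple of twice its common denominator. It is spread because every $M_t$ is linear in $n$. With a single type it equals $Q$.

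**Definition 4 (Kesten–Stigum parameter).** On $L^2(\mu)$, define
$$(Rf)(t)=f(t^\dagger),\qquad(Sf)(t)=\mathbb E[f(t_2)\mid t_1=t].$$
Both operators preserve the space $L_0^2(\mu)$ of mean-zero functions. Let
$$\rho(\Lambda)=(d-1)\cdot\big(\text{spectral radius of }SR\text{ on }L^2_0(\mu)\big)^2.$$

**Example 1 (planted coloring).** Let the types be ordered pairs of distinct colors in $[k]$, with $(a,b)^\dagger=(b,a)$. A vertex draws a uniform color $a$ and uses only types $(a,b)$, so the graph is properly colored. If it draws the $d$ second colors independently and uniformly, then $\rho<1$ once $k-1>\sqrt{d-1}$. If it uses every other color equally often, then $\rho\le1$ once $k-1\ge d/\lambda_*$, which needs about half as many colors. Both claims follow from Lemma 1 below.

**Main results.**

- In Section 3, we show that $\rho=1$ is the low-degree threshold for every planting of a star law. The lower bound holds up to degree $\delta n$.
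- In Section 4, we deduce the low-degree forms of the conjectures for equitable block models and random lifts.
- In Section 5, we show that polynomials of degree $\delta n$ can barely improve on the spectral certificates for colorings, cuts and independent sets.

## 3 The threshold for plantings of star laws

**Theorem 1.** *Let $P$ be a planting of a star law $\Lambda$.*

1. *If $\rho(\Lambda)<1$, there is $\delta>0$ such that $\mathrm{Adv}_{\delta n}(\mathbb P,\mathbb Q)=O(1)$.*
2. *If $\rho(\Lambda)>1$, then $\mathrm{Adv}_D(\mathbb P,\mathbb Q)\to\infty$ whenever $D\to\infty$.*

The order of the degree in the first part cannot be improved in general, since every function of a $d$-regular graph has degree at most $dn/2$.

**Proof sketch.** We first work with configurations. Every polynomial is a sum of orthogonal harmonic parts, and an exact sum-of-squares identity bounds the norm of each part from below by the norm of its coefficients. This replaces Parseval's identity. Harmonic coefficients also annihilate every function that ignores one half-edge, which lets us center the planted moments at no cost.

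Next, we write the planting as a complex mixture of models with independent stars. For each of these, the generating function of the squared moments is a Gaussian integral in a fixed number of variables. We integrate the quadratic part exactly. This gives a determinant with no zero in $|z|\le1$ when $\rho<1$. The remaining terms of order $i$ contribute at most $(C(i/n)^{1/3})^i$, which is summable up to $i=\delta n$.

Finally, we condition on simplicity. The difficulty is that a polynomial may be small on simple graphs and huge on multigraphs. We construct a local map that repairs every multigraph and fixes every simple graph. Composing with it gives a controlled extension of the polynomial, and then truncated inclusion–exclusion applies. The full proof is in Appendix A.

## 4 Equitable block models and random lifts

Let $H$ be a symmetric $k\times k$ matrix of nonnegative integers with row sums $d$. We call $H$ *Ramanujan* if all its eigenvalues on $\mathbf 1^\perp$ lie in $[-\lambda_*,\lambda_*]$. Let $n$ be a multiple of $2k$. We consider two plantings $P_{n\Lambda}$ with base $H$, each with $k$ equally likely stars.

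- **Equitable model.** The types are the pairs $(a,b)$ with $H_{ab}>0$, and star $a$ contains $H_{ab}$ copies of $(a,b)$. Thus every vertex of class $a$ has exactly $H_{ab}$ neighbors of class $b$.
- **Random lift.** Take a $d$-regular multigraph with adjacency matrix $H$. The types are its half-edges, $\dagger$ is their pairing, and star $a$ consists of the half-edges at $a$.

Both conjectures include a small random rewiring, since an exact eigenvector can be found by linear algebra. We use the following form of it. Given $\omega\sim P$, cut $\lfloor\varepsilon N/2\rfloor$ uniformly chosen edges and rematch the freed half-edges uniformly. Let $P^\varepsilon$ be the resulting law and $\mathbb P^\varepsilon$ the graph law conditioned on simplicity.

**Theorem 2.** *Let $P$ be the equitable model or a random lift with base $H$.*

1. *If $H$ is Ramanujan, then for every $\varepsilon\in(0,1)$ there is $\delta>0$ such that $\mathrm{Adv}_{\delta n}(\mathbb P^\varepsilon,\mathbb Q)=O(1)$.*
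2. *Otherwise, for all small enough $\varepsilon$, there are polynomials of degree $O(\sqrt n\log n)$ that are at least $1$ on the support of $\mathbb P^\varepsilon$ and have vanishing norm under $\mathbb Q$.*

The model of Bandeira et al. (2021) has $H=d\big(\eta I+\frac{1-\eta}{k}\mathbf 1\mathbf 1^\top\big)$. Their conjectured hard regime, $d<\frac2{\eta^2}(1+\sqrt{1-\eta^2})$, is exactly $d|\eta|<\lambda_*$. Theorem 2 covers this regime and its boundary.

We compute $\rho$ with the following lemma.

**Lemma 1.** *Suppose that the types are partitioned into classes and that each star lies within one class. Let $A$ be the conditional expectation given the class, and suppose that for some $\kappa\in[0,1]$,*
$$(d-1)S=(d-1+\kappa)A-\kappa I.\tag{1}$$
*Suppose also that every eigenvalue $\eta$ of $AR$ on mean-zero class functions satisfies*
$$(d-1+\kappa)|\eta|\le(1+\kappa)\sqrt{d-1}.\tag{2}$$
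*Then $\rho\le1$. If $\kappa<1$ and (2) is always strict, then $\rho<1$.*

*Proof.* The operator $AR$ is self-adjoint on class functions, so each $\eta$ is real. Suppose $(d-1)SRf=zf$ with $0\ne f\in L_0^2$, and put $g=(d-1+\kappa)ARf$. Then $(z+\kappa R)f=g$. Since $R^2=I$,
$$(z^2-\kappa^2)f=zg-\kappa Rg.$$
If $g=0$, then $|z|=\kappa<\sqrt{d-1}$. Otherwise, apply $(d-1+\kappa)AR$ and project on an eigenspace in which $g$ has a nonzero component. This gives
$$z^2-(d-1+\kappa)\eta z+\kappa(d-1)=0.$$
Thus $u=z/\sqrt{d-1}$ is a root of $u^2-bu+\kappa$ with $|b|\le1+\kappa$. Nonreal roots have modulus $\sqrt\kappa$. Real roots lie in $[-1,1]$, because the quadratic is nonnegative at $\pm1$ and the product of its roots is at most $1$. The strict version follows in the same way. ∎

**Proof sketch of Theorem 2.** Both models satisfy (1) with $\kappa=1$, and (2) is then the Ramanujan condition. The noisy model is again a planting of a star law, with $\rho$ multiplied by $(1-\varepsilon)^2$. The details are in Appendix B.

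## 5 Refuting colorings, cuts and independent sets

Let $\lambda(G)$ be the operator norm of $\mathrm{Adj}(G)-\frac dn\mathbf 1\mathbf 1^\top$. Friedman (2008) proved that for each $\gamma>0$, $\lambda(G)\le\lambda_*+\gamma$ with probability $1-o(1)$ under $\mathbb Q$. Polynomials can implement this certificate.

**Lemma 2.** *For each $\gamma>0$, polynomials of degree $O(\sqrt n\log n)$ refute the property $\lambda(G)\ge\lambda_*+\gamma$.*

**Theorem 3.** *Let $d\ge3$. In each row below, polynomials of degree $O(\sqrt n\log n)$ refute the property under the first condition. Under the second condition, there is $\delta>0$ such that polynomials of degree $\delta n$ do not.*

| Property | Refutable | Not refutable |
|---|---|---|
| $G$ is $k$-colorable | $k-1<d/\lambda_*$ | $k-1\ge d/\lambda_*+1/8$ |
| Some cut contains at least a $\frac12+x$ fraction of the edges | $x>\sqrt{d-1}/d$ | $x<\sqrt{d-1}/(d+1)$ |
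| Some independent set has size at least $\frac{y}{d+y}n$, for a positive integer $y$ | $y>\lambda_*$ | $y<\lambda_*$ |

The first row leaves at most one value of $k$ undecided. For $d=100$ it leaves none: $6$-colorability can be refuted and $7$-colorability cannot. In the second row, the two bounds differ by $O(d^{-3/2})$.

**Proof sketch.** Rewiring would destroy a proper coloring, and an exactly equitable partition requires divisibility conditions. Theorem 1 lets us avoid both problems. Most vertices receive a star that is as balanced as possible, and the rest draw their neighbors' classes independently. This gives (1) with $\kappa<1$ and preserves the planted property exactly. The proofs are in Appendix C.

## 6 Discussion and future directions

We have located the low-degree threshold for plantings of star laws in random regular graphs. Several questions remain.

- Theorem 1 does not cover $\rho=1$, which is the case of noiseless Ramanujan lifts. How fast does the advantage grow there?
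- A bipartite base graph should be compared with a random *bipartite* regular graph, as in Kunisky and Yu (2024). We have not treated that null distribution.
- For fixed $d$, is the exact refutation threshold for cuts equal to the supremum of the planted cut over all star laws with $\rho<1$?
- Can these plantings give sum-of-squares lower bounds of linear degree with the same constants?

## Appendix A. Proof of Theorem 1

For a partial matching $\alpha$, let $x_\alpha=\mathbf 1[\alpha\subseteq\omega]$. Let $V_D$ be the span of the $x_\alpha$ with $|\alpha|\le D$, so that $V_aV_b\subseteq V_{a+b}$. We define $\mathrm{Adv}_D(P,Q)$ as in Definition 1, with $f$ ranging over $V_D$. The theorem follows from five lemmas.

### A.1 Harmonic polynomials of a random matching

A real function $F$ on matchings with $j$ edges is *harmonic* if
$$\sum_{h'}F(\beta\cup\{hh'\})=0$$
for every matching $\beta$ with $j-1$ edges and every half-edge $h$ outside $\beta$. The sum is over $h'\ne h$ outside $\beta$. For $j=0$, every $F$ is harmonic.

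We may view $F$ as a function of tuples $(h_1,\dots,h_{2j})$ of distinct half-edges, paired consecutively. A harmonic $F$ is then orthogonal to every function of the tuple that ignores some coordinate.

For complex functions $p,p'$ on matchings with at most $D$ edges, write $p\equiv p'$ if $\sum_{|\alpha|=j}F(\alpha)(p(\alpha)-p'(\alpha))=0$ for all $j\le D$ and all harmonic $F$. Define a norm and a seminorm by
$$\|p\|_D^2=\sum_{|\alpha|\le D}N^{|\alpha|}|p(\alpha)|^2,\qquad\|p\|_{D,*}=\min_{p'\equiv p}\|p'\|_D.$$

**Lemma 3.** *Let $D\le N/4$ and $p(\alpha)=P(\alpha\subseteq\omega)$. Then $\mathrm{Adv}_D(P,Q)\le\|p\|_{D,*}$.*

*Proof.* Write $f_F=\sum_{|\alpha|=j}F(\alpha)x_\alpha$.

**Step 1: Harmonic polynomials span $V_D$.** The orthogonal complement of the harmonic functions is spanned by the indicators $F$ of the families $\{\beta\cup\{hh'\}\}_{h'}$. For such an indicator, $f_F=x_\beta\in V_{j-1}$. By induction, every $f\in V_D$ can be written as $\sum_{j\le D}f_{F_j}$ with each $F_j$ harmonic.

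**Step 2: Inner products.** Under $Q$, a given matching with $i$ edges is present with probability
$$q_i=\frac1{(N-1)(N-3)\cdots(N-2i+1)}\ge N^{-i}.$$
Let $F$ be harmonic on matchings with $j$ edges. Let $\beta$ have at most $j$ edges, and let $W$ be its set of half-edges.

The *pattern* of a tuple is the set $\{(i,h_i):h_i\in W\}$. Every pattern occurs, because $N\ge4j$. By symmetry, $\mathbb E_Q[x_\alpha x_\beta]$ is a function $\varphi(\sigma)$ of the pattern $\sigma$ of a tuple representing $\alpha$. Möbius inversion gives
$$\mathbb E_Q[x_\alpha x_\beta]=\sum_\sigma c_\sigma\mathbf 1[h_i=h\text{ for all }(i,h)\in\sigma],\qquad c_\sigma=\sum_{\sigma'\subseteq\sigma}(-1)^{|\sigma|-|\sigma'|}\varphi(\sigma').$$
Terms with $|\sigma|<2j$ ignore a coordinate, so they are orthogonal to $F$. If $|\beta|<j$, all terms are of this kind. Hence the $f_{F_j}$ are orthogonal for different $j$.

If $|\beta|=j$, a pattern of size $2j$ describes a perfect matching $\alpha$ of $W$. A subpattern keeps some half-edges of $W$ and replaces the others by half-edges outside $W$. The resulting matching is compatible with $\beta$ exactly when the kept half-edges form a submatching $\zeta\subseteq\alpha\cap\beta$. In that case $\varphi=q_{2j-|\zeta|}$, and the sign is positive because an even number of half-edges was replaced. Therefore
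$$\mathbb E_Q[f_Fx_\beta]=\sum_{\alpha\text{ on }W}F(\alpha)\sum_{\zeta\subseteq\alpha\cap\beta}q_{2j-|\zeta|}.$$
Multiplying by $F(\beta)$ and summing over $\beta$, we get
$$\|f_F\|_Q^2=\sum_{|W|=2j}\sum_\zeta q_{2j-|\zeta|}\Big(\sum_{\alpha\text{ on }W,\ \alpha\supseteq\zeta}F(\alpha)\Big)^2\ \ge\ N^{-j}\sum_\alpha F(\alpha)^2.$$
The inequality keeps only the terms with $|\zeta|=j$.

**Step 3: The advantage.** For any $p'\equiv p$, Cauchy–Schwarz gives
$$\mathbb E_Pf=\sum_j\sum_{|\alpha|=j}F_j(\alpha)p'(\alpha)\le\Big(\sum_j\|f_{F_j}\|_Q^2\Big)^{1/2}\|p'\|_D=\|f\|_Q\|p'\|_D.\qquad∎$$

### A.2 Independent stars

Let $w$ be a complex vector indexed by $\operatorname{supp}\Lambda$ with $\sum_sw_s=1$. Write $\mathbb E_w$ for the weighted sum over typings $\tau$ in which each vertex independently receives star $s$ with weight $w_s$, in uniform order. For a symmetric $T\times T$ matrix $K$, let
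$$p_{w,K}(\alpha)=N^{-|\alpha|}\,\mathbb E_w\prod_{hh'\in\alpha}K(\tau(h),\tau(h')).$$
Let $K^\circ(t,t')=\mathbf 1[t'=t^\dagger]/\mu(t)$.

**Lemma 4.** *If $\rho(\Lambda)<1$, there are a neighborhood $\mathcal U$ of $(\Lambda,K^\circ)$ and constants $\delta_0,C>0$ such that $\|p_{w,K}\|_{D,*}\le C$ for all $(w,K)\in\mathcal U$ with $K$ real and all $D\le\delta_0n$.*

*Proof.* **Step 1: Centering.** Let $m_w(t)$ be the weight of $\{t_1=t\}$ at one vertex, and let $J_w(t,t')$ be the weight of $\{t_1=t,t_2=t'\}$. Set
$$\Pi_w=I-\mathbf 1m_w^\top,\qquad\tilde K=\Pi_wK\Pi_w^\top.$$
Then $m_w^\top\Pi_w=0$, and $\tilde K(t,t')=K(t,t')+a(t)+a(t')$ for some function $a$. For fixed $\tau$, the difference $\prod\tilde K-\prod K$ expands into terms that each ignore a half-edge. Thus $p_{w,K}\equiv p_{w,\tilde K}$. It suffices to bound $\sum_{j\le D}a_j$, where
$$a_j=N^j\sum_{|\alpha|=j}|p_{w,\tilde K}(\alpha)|^2.$$

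**Step 2: A generating function.** Introduce variables $y=(y_\xi)_{\xi\in T^2}$. For a complex symmetric matrix $\Sigma$, define the linear functional
$$\mathcal W_\Sigma[y_{\xi_1}\cdots y_{\xi_m}]=\sum_{\text{pairings of }[m]}\ \prod_{\{a,b\}}\Sigma(\xi_a,\xi_b).$$
When $\Sigma$ is real and positive definite, this is expectation under $\mathcal N(0,\Sigma)$. By multilinearity, $\mathcal W_{\Pi\Sigma\Pi^\top}[F(y)]=\mathcal W_\Sigma[F(\Pi y)]$ for every matrix $\Pi$.

Now set $\Sigma=K\otimes K$ and $\Pi=\Pi_w\otimes\Pi_{\bar w}$. Expand $|p_{w,\tilde K}(\alpha)|^2$ using two typings $\tau,\tau'$ with weights $w,\bar w$. A partial matching is a subset of the half-edges together with a pairing of that subset. Hence
$$\sum_ja_jz^j=\mathbb E_w\mathbb E_{\bar w}\,\mathcal W_{z\Sigma}\Big[\prod_h\Big(1+\frac{(\Pi y)_{\tau(h),\tau'(h)}}{\sqrt N}\Big)\Big]=\mathcal W_{z\Sigma}\big[\Phi(y/\sqrt N)^n\big],$$
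where
$$\Phi(y)=\mathbb E_w\mathbb E_{\bar w}\prod_{i=1}^d\big(1+(\Pi y)_{t_i,t_i'}\big).$$
The polynomial $\Phi$ has constant term $1$. It has no linear term, since $m_w^\top\Pi_w=0$. As formal power series, therefore,
$$\Phi(y/\sqrt N)^n=e^{y^\top Ly/2}F(y),\qquad L=(d-1)\Pi^\top(J_w\otimes J_{\bar w})\Pi,\qquad F(y)=e^{n\Psi(y/\sqrt N)},$$
where $\Psi$ consists of the terms of $\log\Phi$ of degree at least three.

**Step 3: The quadratic part.** We have the identity of formal power series in $z$
$$\mathcal W_{z\Sigma}[e^{y^\top Ly/2}F]=\det(I-z\Sigma L)^{-1/2}\,\mathcal W_{\Sigma(z)}[F],\qquad\Sigma(z)=(I-z\Sigma L)^{-1}z\Sigma.\tag{3}$$
Indeed, for positive definite $\Sigma$, real $L$, polynomial $F$ and small $z>0$, this is a Gaussian change of measure. Each coefficient of $z$ is a polynomial in the entries of $\Sigma$ and $L$, so the identity extends to all complex symmetric matrices.

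Let $F_m$ be the homogeneous part of $F$ of degree $m$. It contributes zero to both sides of (3) if $m$ is odd, and $O(z^{m/2})$ if $m$ is even. So (3) also holds for power series $F$. Moreover, for $j\le D$, the number $a_j$ is the coefficient of $z^j$ in
$$g(z)=\det(I-z\Sigma L)^{-1/2}\sum_{i\le D}\mathcal W_{\Sigma(z)}[F_{2i}].$$

At $(\Lambda,K^\circ)$ we have $K^\circ=R\operatorname{diag}(\mu)^{-1}$ and $J_\Lambda=\operatorname{diag}(\mu)S$, and $\Pi_\Lambda$ is the orthogonal projection onto $L_0^2(\mu)$. At this point,
$$\Sigma L=(d-1)(RS\Pi_\Lambda)\otimes(RS\Pi_\Lambda),$$
which has spectral radius $\rho(\Lambda)<1$. Choose $r>1$ and a compact neighborhood $\mathcal U$ on which the spectral radius of $\Sigma L$ is less than $1/r$. The determinant factor and the entries of $\Sigma(z)$ are then analytic on $|z|\le r$ and bounded there, uniformly over $\mathcal U$.

**Step 4: The remaining terms.** Let $|\cdot|_1$ be the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. The coefficients of $\Phi$ are bounded on $\mathcal U$, so $|\Psi_m|_1\le b^m$ for a constant $b$. For every $u>0$,
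$$|F_{2i}|_1\le u^{-2i}\exp\Big(n\sum_{m\ge3}(bu/\sqrt N)^m\Big).$$
For $1\le i\le n/8$, choose $u$ so that $bu/\sqrt N=(i/n)^{1/3}$. The exponential is then at most $e^{2i}$. A monomial of degree $2i$ has at most $(2i)^i$ pairings, so for $|z|\le r$,
$$\big|\mathcal W_{\Sigma(z)}[F_{2i}]\big|\le(Ci)^i\Big(\frac{e^2b^2}{N(i/n)^{2/3}}\Big)^i\le\big(C'(i/n)^{1/3}\big)^i.$$
This is at most $2^{-i}$ for $i\le\delta_0n$ if $\delta_0$ is small. Hence $|g(z)|\le C$ on $|z|=r$. Cauchy's estimate gives $a_j\le Cr^{-j}$ for $j\le D$, which is summable. ∎

### A.3 From independent stars to plantings

**Lemma 5.** *If $P$ is a planting of $\Lambda$ and $\rho(\Lambda)<1$, then $\mathrm{Adv}_{\delta n}(P,Q)=O(1)$ for some $\delta>0$.*

*Proof.* Let $\mathcal U$ be as in Lemma 4. We first choose a small $\gamma>0$ depending on $\mathcal U$ and $\Lambda$, and then a small $\delta$. Put $D=\lfloor\delta n\rfloor$. We use twice that, for given $c,C>0$ and small enough $\delta$,
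$$e^{-cn}\sum_{j\le D}\frac{(CN)^j}{j!}\le e^{-cn+O(\delta\log(1/\delta))n}=o(1).\tag{4}$$

**Step 1: Atypical censuses.** Let $p_0(\alpha)$ be the probability that $\alpha\subseteq\omega$ and $\|\mathbf n/n-\Lambda\|_\infty>\gamma$. Since $P$ is spread,
$$N^j\sum_{|\alpha|=j}p_0(\alpha)^2\le C^j\sum_{|\alpha|=j}p_0(\alpha)\le C^j\binom{N/2}{j}e^{-cn}.$$
So $\|p_0\|_D=o(1)$ by (4). By Lemma 3 and the triangle inequality, it remains to bound $\|p\|_{D,*}$ for $p(\alpha)=P_{\mathbf n}(\alpha\subseteq\omega)$, uniformly over censuses with $\|\mathbf n/n-\Lambda\|_\infty\le\gamma$. For these, every $n_s$ and every $M_t$ is at least $cn$.

**Step 2: The matching.** For each orbit $\{t,t^\dagger\}$, take an independent variable $\Gamma_t=\Gamma_{t^\dagger}$. Writing $M=M_t$, let it be distributed as $2M/\chi^2_{2M+2}$ if $t\ne t^\dagger$, and as $M/\chi^2_{M+1}$ if $t=t^\dagger$. For $i\le M/2$, its $i$th moment is, respectively,
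$$\frac{M^i}{(M)_i}\qquad\text{or}\qquad\frac{M^i}{(M-1)(M-3)\cdots(M-2i+1)}.$$
In each case, this is $M^i$ times the probability that $i$ given compatible edges of that orbit are present. Thus, with $K_\Gamma(t,t')=\Gamma_t\frac N{M_t}\mathbf 1[t'=t^\dagger]$,
$$P_{\mathbf n}(\alpha\subseteq\omega\mid\tau)=N^{-|\alpha|}\,\mathbb E_\Gamma\prod_{hh'\in\alpha}K_\Gamma(\tau(h),\tau(h'))\qquad(|\alpha|\le D).$$
We also have $\mathbb E\Gamma_t^i\le2^i$ for $i\le M_t/4$, and $\Pr(|\Gamma_t-1|>\gamma)\le e^{-cn}$.

**Step 3: The stars.** The stars are independent samples from $\mathbf n/n$, conditioned on having census $\mathbf n$. Let $\ell=|\operatorname{supp}\Lambda|-1$. By Stirling's formula, the conditioning event has probability $Z\ge cn^{-\ell/2}$. Fix $\theta_s=0$ for one star, let the other coordinates range over $[-\pi,\pi]^\ell$, and set
$$\phi(\theta)=\sum_s\frac{n_s}ne^{\mathrm i\theta_s},\qquad w_s(\theta)=\frac{n_se^{\mathrm i\theta_s}}{n\,\phi(\theta)}.$$
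The weights are defined for almost every $\theta$ and sum to one. Fourier inversion of the conditioning gives
$$p(\alpha)=\frac1{Z(2\pi)^\ell}\,\mathbb E_\Gamma\int\phi(\theta)^ne^{-\mathrm i\langle\theta,\mathbf n\rangle}\,p_{w(\theta),K_\Gamma}(\alpha)\,d\theta.\tag{5}$$
Since $|\phi|^2=1-\sum_{s,s'}\frac{n_sn_{s'}}{n^2}(1-\cos(\theta_s-\theta_{s'}))$, we have $|\phi(\theta)|\le e^{-c|\theta|^2}$. In particular, $Z^{-1}\int|\phi|^n=O(1)$.

Consider first the part of (5) in which $|\theta|\le\gamma$ and $\max_t|\Gamma_t-1|\le\gamma$. For small $\gamma$, we have $(w(\theta),K_\Gamma)\in\mathcal U$ throughout this part. By Lemma 4 and the triangle inequality, its seminorm is $O(1)$.

For the remaining part, let $|\alpha|=j\le D\le n/4$. The matching $\alpha$ touches at most $2j$ vertices, and $\sum_s|w_s|=1/|\phi|$. So the integrand has modulus at most
$$|\phi(\theta)|^{n/2}\big(C\max_t\Gamma_t/N\big)^j.$$
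By the bound on $|\phi|$, Cauchy–Schwarz and the estimates of Step 2, this part of (5) has modulus at most $e^{-cn}(C/N)^j$. There are at most $N^{2j}/j!$ matchings with $j$ edges, so its norm $\|\cdot\|_D$ is $o(1)$ by (4). ∎

### A.4 Short cycles

Let $X_\ell$ be the number of cycles of length $\ell$ in $G(\omega)$. Here $X_1$ counts loops and $X_2$ counts pairs of parallel non-loop edges.

**Lemma 6.** *Under any planting, every fixed finite collection of the $X_\ell$ converges, with all joint moments, to independent Poisson variables with means*
$$\frac{(d-1)^\ell}{2\ell}(1+b_\ell),\qquad b_\ell=\operatorname{tr}\big((SR)^\ell|_{L_0^2}\big).$$
*In particular, $P(\mathcal E)$ has a positive limit.*

*Proof.* We use the method of factorial moments, as in Bollobás (1980). There are $(n)_\ell(d(d-1))^\ell/(2\ell)$ partial matchings that form a cycle of length $\ell$. For $\alpha$ of bounded size, concentration of the census gives
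$$N^{|\alpha|}P(\alpha\subseteq\omega)=\mathbb E_\Lambda\prod_{hh'\in\alpha}K^\circ(\tau(h),\tau(h'))+o(1).$$
For vertex-disjoint cycles, the expectation factorizes. A cycle of length $\ell$ contributes $\operatorname{tr}(J_\Lambda K^\circ)^\ell=1+b_\ell$. A union of distinct cycles that are not vertex-disjoint has more edges than vertices. Since $P$ is spread, such unions contribute $O(1/n)$. Hence the joint factorial moments have the claimed limits. ∎

### A.5 A local repair of multigraphs

**Lemma 7.** *Let $n\ge d+1$ and $a=2d(2d+1)$. There is a map $\mathrm{Rep}$ from configurations to simple $d$-regular graphs with the following properties.*

1. *If $G(\omega)$ is simple, then $\mathrm{Rep}(\omega)=G(\omega)$.*
2. *Every edge indicator of $\mathrm{Rep}(\omega)$ belongs to $V_a$.*
3. *Every graph has at most $e^{Cn}$ preimages.*

*Proof.* **The construction.** Fix a partition of $[n]$ into blocks of sizes between $d+1$ and $2d+1$. Let $\deg(v,B')$ be the number of half-edges at $v$ whose partners lie in block $B'$, and let $e(B,B')=\sum_{v\in B}\deg(v,B')$. Call a block *dirty* if it contains an endpoint of a loop or of a multiple edge, and *clean* otherwise.

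For a dirty block $B$, sort its $d|B|$ half-edges by the block of their partner and deal them cyclically to the vertices of $B$. This defines new numbers $\deg'(v,B')$. They sum to $d$ over $B'$ and to $e(B,B')$ over $v\in B$. For fixed $B'$, they differ by at most one over $v\in B$. For vertices of clean blocks, let $\deg'=\deg$.

We now realize $\deg'$ separately on each pair of blocks, making all choices by a fixed rule.

- If $B$ and $B'$ are both clean, possibly equal, keep their edges.
- If $B\ne B'$ and $B$ is dirty, order $B$ by decreasing $\deg'(\cdot,B')$. List each vertex $v\in B'$ consecutively $\deg'(v,B)$ times, and deal this list cyclically to $B$. This gives the prescribed degrees. No edge is repeated, because $\deg'(v,B)\le d<|B|$.
- If $B=B'$ is dirty, the prescribed degrees have an even sum, are at most $|B|-1$, and differ by at most one. Take a simple graph on $B$ with the right number of edges that minimizes the sum of squared degrees. Its degrees differ by at most one, since otherwise an edge could be moved from a vertex of larger degree to one of smaller degree. After relabeling, it has the prescribed degrees.

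**The properties.** The result is simple and $d$-regular, and the first property is immediate. The output edges between $B$ and $B'$ depend only on the partners of the at most $a$ half-edges in $B\cup B'$. Any function of these partners lies in $V_a$, which gives the second property.

Finally, the output determines all the numbers $e(B,B')$. Given these, each half-edge has at most $(d(2d+1))^2$ possible partners. This gives the third property. ∎

### A.6 Completing the proof

*Proof of Theorem 1.* **The case $\rho<1$.** Let $\delta$ be given by Lemma 5, and let $D\le\delta n/(20ad^2)$. Take a graph polynomial $f$ of degree at most $D$ with $\|f\|_{\mathbb Q}\le1$, and put $g=f\circ\mathrm{Rep}$. By Lemma 7, $g\in V_{aD}$ and $\|g\|_Q\le e^{Cn}$.

The space $V_{aD}$ is invariant under permutations of the half-edges, and these act transitively on configurations. So for an orthonormal basis $(e_i)$ of $V_{aD}$, the function $\sum_ie_i(\omega)^2$ is constant and equals $\dim V_{aD}\le N^{2aD}$. By Cauchy–Schwarz,
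$$\max_\omega|g(\omega)|\le e^{Cn}N^{aD}.\tag{6}$$

Call a loop or a pair of parallel non-loop edges a *defect*. The number of defects is $X=X_1+X_2\in V_2$. Each vertex lies in at most $d^2$ defects. Put $m=\lfloor\delta n/4\rfloor$ and
$$u=\sum_{i=0}^m(-1)^i\binom Xi\in V_{2m}.$$
Then $u=\mathbf 1_{\mathcal E}$ whenever $X\le m$, and $|u|\le2^X\le e^{Cn}$ always.

If $X>m$, there are $k=\lceil m/(2d^2)\rceil$ vertex-disjoint defects. There are $O(n)$ possible loops and $O(n^2)$ possible parallel pairs. Under any spread distribution, and in particular under $P$ and $Q$, it follows that for large $n$,
$$\Pr(X>m)\le C^k/k!\le n^{-\delta n/(9d^2)}.$$
Together with (6), this shows that under both $P$ and $Q$, the $L^2$ norm of $g\cdot(u-\mathbf 1_{\mathcal E})$ is at most
$$e^{Cn}N^{\delta n/(20d^2)}n^{-\delta n/(18d^2)}=o(1).$$
We have $gu\in V_{\delta n}$ and $\|g\mathbf 1_{\mathcal E}\|_Q\le\|f\|_{\mathbb Q}\le1$. Therefore
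$$P(\mathcal E)\,\mathbb E_{\mathbb P}f=\mathbb E_P[gu]+o(1)\le(1+o(1))\,\mathrm{Adv}_{\delta n}(P,Q)+o(1).$$
The error terms are uniform in $f$. Lemmas 5 and 6 now give the first part of the theorem, with $\delta/(20ad^2)$ in place of $\delta$.

**The case $\rho>1$.** For fixed $\ell\ge3$, the function $X_\ell-(d-1)^\ell/(2\ell)$ is a graph polynomial of degree $\ell$. By Lemma 6, conditioning on $\mathcal E$ does not change its limiting moments under $P$ or $Q$. Using this function or its negative, we get
$$\liminf_n\mathrm{Adv}_\ell(\mathbb P,\mathbb Q)^2\ge\frac{(d-1)^\ell b_\ell^2}{2\ell}.$$
The spectral radius of $SR$ on $L_0^2$ equals $\limsup_\ell|b_\ell|^{1/\ell}$. So the right side is unbounded in $\ell$. ∎

## Appendix B. Proof of Theorem 2

We first describe the effect of noise. Add a type $\bot=\bot^\dagger$. Let $\Lambda^\varepsilon$ be obtained from $\Lambda$ by replacing each entry of the star by $\bot$ independently with probability $\varepsilon$.

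**Lemma 8.** *If $P=P_{n\Lambda}$ and $\varepsilon\in(0,1)$, then $P^\varepsilon$ is a planting of $\Lambda^\varepsilon$, and $\rho(\Lambda^\varepsilon)=(1-\varepsilon)^2\rho(\Lambda)$.*

*Proof.* **The mixture.** Give the freed half-edges the type $\bot$. Given the original types and the freed set, the uncut edges form a uniform compatible matching of the other half-edges. The freed half-edges are also matched uniformly. The law of the new typing is invariant under permutations of the vertices and of the half-edges at each vertex. Hence $P^\varepsilon$ is a mixture of distributions $P_{\mathbf n}$.

**The census.** Let $m_t$ be the number of freed half-edges of original type $t$. By hypergeometric tail bounds, $m_t/M_t$ is within any fixed distance of $\varepsilon$ with probability $1-e^{-\Omega(n)}$.

Given the original types and all the $m_t$, symmetry shows that the freed half-edges form independent uniform subsets of each type. This is the law of freeing each half-edge of type $t$ independently with probability $m_t/M_t$, conditioned on an event of probability at least $(N+1)^{-|T|}$. Hoeffding's inequality, applied over the vertices, now gives the concentration required in Definition 3.

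**Spread.** Let $m=\lfloor\varepsilon N/2\rfloor$. For the rematching to create $i\le m$ given edges, at least $i$ specified edges of the original configuration must be cut. Given that configuration, the probability of creating them is therefore at most
$$\frac{(m)_i}{(N/2)_i}\cdot\frac1{(2m-1)(2m-3)\cdots(2m-2i+1)}\le\frac1{(N/2)_i}\le(2e/N)^i.$$
Summing over the part $\beta$ of $\alpha$ that consists of uncut edges gives
$$P^\varepsilon(\alpha\subseteq\omega)\le\sum_{\beta\subseteq\alpha}(C/N)^{|\beta|}(2e/N)^{|\alpha|-|\beta|}=((C+2e)/N)^{|\alpha|}.$$

**The parameter.** Use primes for the objects of the noisy model. Define $E:L^2(\mu')\to L^2(\mu)$ by $(Ef)(t)=(1-\varepsilon)f(t)+\varepsilon f(\bot)$. Its adjoint $E^*$ extends a function by giving it its $\mu$-mean at $\bot$. Both maps preserve mean-zero functions. We have $S'=E^*SE$, and $ER'E^*=(1-\varepsilon)R$ on $L_0^2(\mu)$. So on mean-zero functions, $S'R'$ and $(1-\varepsilon)SR$ have the same nonzero eigenvalues. ∎

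*Proof of Theorem 2.* In either model, let the class of a type be the unique star that contains it. Given $t_1$, the entry $t_2$ is uniform among the other $d-1$ entries of that star. Hence $(d-1)S=dA-I$, which is (1) with $\kappa=1$. On class functions, $AR=H/d$.

If $H$ is Ramanujan, Lemma 1 gives $\rho(\Lambda)\le1$. Lemma 8 and Theorem 1 then prove the first part.

Otherwise, lift an eigenvector of $H$ in $\mathbf 1^\perp$ whose eigenvalue has modulus greater than $\lambda_*$. Before the noise, the lifted vector is an eigenvector of the graph. It has mean zero, bounded entries and squared norm $\Theta(n)$. The noise therefore changes its Rayleigh quotient by $O(\varepsilon)$. For small $\varepsilon$, there is thus $\gamma>0$ such that $\lambda(G)\ge\lambda_*+\gamma$ on the whole support of $\mathbb P^\varepsilon$, and Lemma 2 applies. ∎

## Appendix C. Proofs of the results in Section 5

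*Proof of Lemma 2.* By the Weierstrass theorem, there is a fixed polynomial $p_0:[-d,d]\to[0,1]$ that is at most $1/3$ for $|x|\le\lambda_*+\gamma/2$ and at least $2/3$ for $|x|\ge\lambda_*+\gamma$. Let $p(x)=\Pr(\mathrm{Bin}(m,p_0(x))\ge m/2)$. For a suitable $m=O(\log n)$, this polynomial is at most $n^{-2}$ on the first set and at least $1/2$ on the second.

Let $Y=\operatorname{tr}p\big(\mathrm{Adj}(G)-\frac dn\mathbf 1\mathbf 1^\top\big)$. It has degree $O(\log n)$ and lies in $[0,n]$. It is at least $1/2$ on graphs with the property. By Friedman's theorem, it is at most $1/n$ with probability $1-o(1)$ under $\mathbb Q$.

Write $Y=n\sin^2\theta$ with $\theta\in[0,\pi/2]$, let $\ell=\lceil2\sqrt n\rceil$, and put
$$f=2-2\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2.$$
This is a polynomial of degree $\ell-1$ in $Y$ with values in $[0,2]$. If $Y\ge1/2$, then $f\ge2-2n/(\ell^2Y)\ge1$. If $Y\le1/n$, then $\ell\theta=o(1)$ and $f=o(1)$. Hence $\|f\|_{\mathbb Q}\to0$. ∎

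*Proof of Theorem 3.* By the Hoffman bounds, the three properties imply $\lambda(G)\ge d/(k-1)$, $\lambda(G)\ge2dx$ and $\lambda(G)\ge y$, respectively. So the refutable cases follow from Lemma 2.

For the other cases, it suffices by Theorem 1 to find a rational star law with $\rho<1$ such that $P_{n\Lambda}$ always has the property. In each construction the types are pairs $(a,b)$ of classes, with $(a,b)^\dagger=(b,a)$, and a vertex of class $a$ uses only types $(a,b)$.

We use the following observation. Suppose that, within a class, a given type occurs $Y$ times in the star, with
$$\mathbb EY=dp,\qquad\operatorname{Var}Y=(1-\kappa)dp(1-p).\tag{7}$$
Then the indicators of this type at two distinct positions have correlation $-\kappa/(d-1)$. If the class has two types, or if its law is symmetric in its types, then $S$ acts by a scalar on the mean-zero functions of that class. This scalar must be $-\kappa/(d-1)$, which gives (1).

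For a given mean, a count supported on two consecutive integers has variance at most $1/4$, while independent entries give variance $dp(1-p)$. By mixing the two, we obtain every variance between $1/4$ and $dp(1-p)$. The mixture is rational when $p$ and $\kappa$ are.

**Colorings.** Let $h=d/\lambda_*>1$. By monotonicity in $k$, we may take $r=k-1=\lceil h+1/8\rceil$, so that $2\le r\le d$. Use the types of Example 1. Mix a uniformly random most balanced star with a star of independent entries so that (7) holds with $p=1/r$ and $\kappa=1-r/(2d)$. This is possible because the required variance is $(1-1/r)/2\ge1/4$.

Here $\eta=-1/r$. Condition (2) holds strictly if $d/r<(2-\frac r{2d})\sqrt{d-1}$, that is, if
$$h<r-\frac{r^2}{4d}.$$
The right side is increasing for $r\le2d$. At $r=h+1/8$ the inequality reads $(h+1/8)^2<d/2$. This holds because $h\le\sqrt{3d/8}<0.62\sqrt d$ and $1/8<0.08\sqrt d$.

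**Cuts.** By monotonicity, we may take $x$ positive and rational. Use two equally likely classes. Let $Y$ count the half-edges that point to the other class, with $p=1/2+x$ and $\kappa=1-2/d$. Since $x^2<(d-1)/(d+1)^2\le1/8$, the variance required in (7) is $(1-4x^2)/2\ge1/4$. The planted cut contains exactly a $p$ fraction of the edges.

Here $\eta=-2x$, and the strict form of (2) is
$$x<\frac{(d-1)\sqrt{d-1}}{d^2-2}.$$
It holds because $(d-1)/(d^2-2)>1/(d+1)$.

**Independent sets.** Note that $y<\lambda_*<d$. Use classes $0$ and $1$ with probabilities $d/(d+y)$ and $y/(d+y)$. A vertex of class $1$ sends all its half-edges to class $0$, so class $1$ is an independent set. A vertex of class $0$ sends exactly $y$ half-edges to class $1$ with probability $\kappa$, and $\mathrm{Bin}(d,y/d)$ half-edges otherwise. Then $\mu(0,1)=\mu(1,0)$, so this is a star law.

Equation (7) holds in class $0$ with $p=y/d$, and class $1$ has only one type. Hence (1) holds, with $\eta=-y/d$. Since $y<\lambda_*$, condition (2) is strict for every rational $\kappa<1$ close enough to $1$.

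In all three cases, Lemma 1 gives $\rho<1$. ∎
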